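# A sampled aggregate-cut algorithm for inexact nonsmooth multiobjective optimization with many objectives and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $h$ nonsmooth nonconvex objectives and $p$ inequality constraints, all 1-Lipschitz. An oracle call concerns one function. It returns the value up to an error $\bar\sigma$ and, at almost every point, the gradient up to an error $\bar\theta$. Li's convergence theorem for a redistributed bundle method gives stationarity up to $2\bar\theta$ in the limit. That method evaluates every function at every trial point, and the theorem assumes bounded convexification parameters. We prove a finite bound for a randomized method that needs no convexification. The method is given the error bounds, a feasible starting point, and a bound $\Delta\ge\delta$ on the possible common decrease of the objectives. With high probability it finds a feasible $(\delta,2\bar\theta+\varepsilon)$-stationary point, in Goldstein's sense, that is no worse than the starting point in any objective. Up to logarithmic factors in the last two terms, the number of calls is of order
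$$\frac{\Delta}{\delta\varepsilon^3}+\frac h\varepsilon+\frac{p\Delta}{\delta\varepsilon}.$$
The first term is the known rate for one unconstrained function, and earlier methods multiply it by $h+p$. For small $\varepsilon$ and high dimension, we show that the other two terms are necessary for every randomized algorithm, even with exact data.

**Keywords:** multiobjective nonsmooth optimization; improvement function; aggregate subgradient; inexact oracle; oracle complexity

**Mathematics Subject Classification:** 49J52, 65K10, 90C26, 90C29, 90C60

## List of symbols

| Symbol | Meaning |
|---|---|
| $f_1,\dots,f_h$ | objective functions |
| $c_1,\dots,c_p$ | constraint functions |
| $\partial\phi$ | Clarke subdifferential of $\phi$ |
| $\mathbb B$ | closed Euclidean unit ball |
| $a_+$ | $\max\{a,0\}$ |
| $\bar\sigma,\ \bar\theta$ | bounds on the value and subgradient errors |
| $\tilde O$ | order of magnitude up to logarithmic factors |

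## 1. Introduction

A design that must perform well in many scenarios leads to a problem with many objectives and constraints. These functions are often nonsmooth and nonconvex, and each may require its own approximate computation. One then wants to improve a given feasible design until it is approximately Pareto stationary, without worsening any objective. The natural cost is the total number of individual function evaluations.

Bundle methods are a standard tool for such problems. Hare and Sagastizábal [2] introduced the redistributed method for one nonconvex function, and Hare, Sagastizábal and Solodov [3] extended it to errors that do not vanish. Inexact multiobjective bundle methods were studied by Hoseini Monjezi and Nobakhtian [4] and by Li [1]. The main result of [1] (Lemma 4.1 and Theorems 4.1 and 4.2 there) gives accumulation points $\bar x$ with
$$0\in\partial H(\bar x,\bar x)+2\bar\theta\,\mathbb B,$$
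where $H$ is the improvement function. It assumes, among other things, that the convexification parameters and the active bundles stay bounded. It gives no bound on the number of evaluations.

Finite bounds for Lipschitz functions use the subdifferential of Goldstein [6], which collects subgradients within a distance $\delta$. Gebken and Peitz [5] used it for several objectives. For one function with initial gap $\Delta$, a $(\delta,\varepsilon)$-stationary point can be found with $\tilde O(\Delta\delta^{-1}\varepsilon^{-3})$ calls [7–9], and Kornowski [10] recently gave a matching lower bound. Grimmer and Jia [11] obtained the same rate under Lipschitz constraints by working with the improvement function. Evaluating that function takes $h+p$ individual calls, so this approach costs
$$\tilde O\big((h+p)\,\Delta\delta^{-1}\varepsilon^{-3}\big)\tag{1.1}$$
calls with exact data. This is the best dimension-free bound that we know for the present problem. Milder dependence on the number of functions is known for minimizing a maximum of convex functions [13] and for realizable learning problems [14]. For smooth unconstrained multiobjective problems, the incremental method of [12] uses a bounded number of gradients per iteration.

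In this paper we turn the conclusion of [1] into a finite guarantee and, for $\Delta\ge\delta$, replace the product (1.1) by the sum
$$\tilde O\Big(\frac{\Delta}{\delta\varepsilon^3}+\frac h\varepsilon+\frac{p\Delta}{\delta\varepsilon}\Big).\tag{1.2}$$
For example, if $\Delta=1$ and $\delta=\varepsilon$, then $\varepsilon^{-3}$ objectives and $\varepsilon^{-2}$ constraints cost $\tilde O(\varepsilon^{-4})$ calls, as one function does, while (1.1) is of order $\varepsilon^{-7}$. The bound holds with persistent, adaptively chosen errors, and with high probability the output is truly feasible and truly no worse in every objective (Theorem 4.1). This last requirement is what makes $h$ matter, since without it one could discard all objectives but one. For small $\varepsilon$ and high dimension, the last two terms of (1.2) are necessary even with exact data (Theorem 4.2). Restarting the method gives a limit statement of the kind proved in [1], with no hypothesis on convexification parameters or bundles (Corollary 4.1).

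Our algorithm and its hypotheses differ from those of [1]. The algorithm is randomized. It uses a Lipschitz constant, the bound $\Delta$ and the two error bounds. Either error bound may be unknown if we accept violations of order $\bar\sigma$ (Corollary 4.2). The oracle must approximate the gradient almost everywhere, which the oracle of [1] does for Clarke regular functions, and in particular for lower-$C^1$ functions.

Several ingredients are borrowed. Following a path of short steps chosen by an online method is due to Cutkosky, Mehta and Orabona [9]. Shalev-Shwartz and Wexler [14] paired an online learner with a bandit sampler to control the largest of many nonnegative losses. Our weights are the bandit weights of [15], with the fixed-share mixing of [16]. Hiding successive parts of a hard instance in randomly indexed functions is an idea used in [13]. Our contributions are the reduction of common nonconvex descent to nonnegative cut violations, the step schedule that yields exact improvement and feasibility, and the hard instance.

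Section 2 collects the facts that we use. Section 3 describes the available information and the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Preliminaries

The problem is
$$\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{s.t.}\quad x\in S=\{x\in\mathbb R^n: c_j(x)\le0,\ j=1,\dots,p\},\tag{2.1}$$
with $h\ge1$ and $p\ge0$. The formulation in [1] is the case $p=1$. We keep the constraints separate because evaluating their maximum takes $p$ calls.

**(A1)** All $f_i$ and $c_j$ are 1-Lipschitz. We are given $x^1\in S$ and $\Delta>0$ such that $\min_i\{f_i(x^1)-f_i(x)\}\le\Delta$ for every $x\in S$.

A general Lipschitz constant is handled by scaling. A finite $\Delta$ exists as soon as one objective is bounded below on $S$.

A Lipschitz function $\phi$ is differentiable almost everywhere, and $\nabla\phi(x)\in\partial\phi(x)$ wherever the gradient exists. If $\phi$ is Clarke regular, then $\partial\phi(x)=\{\nabla\phi(x)\}$ at those points. The map $\partial\phi$ is upper semicontinuous, and $\partial\phi(x)$ is the convex hull of the limits of gradients taken outside any prescribed null set [17].

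Let $\phi$ be 1-Lipschitz, let $v$ be uniform on $\mathbb B$, and put $\phi_\rho(x)=\mathbb E\,\phi(x+\rho v)$ for $\rho>0$. Then $|\phi_\rho-\phi|\le\rho$, and $\phi_\rho$ is $C^1$ with $\nabla\phi_\rho(x)=\mathbb E\nabla\phi(x+\rho v)$. If $\xi$ is uniform on $[0,1]$ and independent of $v$, it follows that
$$\mathbb E\langle\nabla\phi(x+\xi td+\rho v),d\rangle=\frac{\phi_\rho(x+td)-\phi_\rho(x)}t\qquad(t>0).\tag{2.2}$$

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $\lambda$ with probability at most $1/\lambda$.

## 3. Model construction and sampled aggregate-cut algorithm

### 3.1. Improvement function and available information

The improvement function of (2.1) is
$$H(x,y)=\max\{f_i(x)-f_i(y),\ c_j(x):\ 1\le i\le h,\ 1\le j\le p\}.$$
Thus $H(x,x^1)\le0$ means that $x$ is feasible and no worse than $x^1$ in any objective.

**(A2)** A call names one function $\phi$ among the $f_i$ and $c_j$, and a point $z$. It returns a number within $\bar\sigma$ of $\phi(z)$ and a vector $g$. For $z$ outside a fixed null set, $|g-\nabla\phi(z)|\le\bar\theta$. The answer may depend on everything that has happened so far.

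Projection onto $\mathbb B$ does not increase the error of $g$, so we take $|g|\le1$. We make no consistency assumption between the reported values and vectors.

For $\delta\ge0$, say that a function *counts at* $x$ if it is an objective, or a constraint with $c_j(x)\ge-\delta-2\bar\sigma$. Put
$$\partial_\delta H(x)=\operatorname{conv}\bigcup\{\partial\phi(z):\ |z-x|\le\delta,\ \phi\text{ counts at }x\}.\tag{3.1}$$
For feasible $x$ and $\delta=\bar\sigma=0$, this is the set written $\partial H(x,x)$ in [1].

**Definition 3.1.** A point $x$ is a *$(\delta,\kappa)$-solution* if $H(x,x^1)\le0$ and $0\in\partial_\delta H(x)+\kappa\mathbb B$.

The point $x^1$ is always a $(\delta,1)$-solution, so only $\kappa<1$ is of interest.

### 3.2. Model construction and direction finding

Fix $\delta>0$, $0<\varepsilon\le\tau\le1$ and $\beta\in(0,1)$, with $\Delta\ge\delta\varepsilon$. The iterations are grouped into *cycles* of length $T$. The model consists of the sum $G$ and the number $M$ of the vectors accepted so far in the current cycle, so that $G/M$ is an aggregate subgradient. The direction is
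$$d=-\frac{G}{\sqrt{|G|^2+2T}}.\tag{3.2}$$
The *violation* of a returned vector $g$ is
$$\ell=\tfrac12\big(\langle g,d\rangle+\tau\big)_+\in[0,1],\tag{3.3}$$
and $g$ is accepted if $\ell>0$.

For an integer $N\ge2$, define
$$\begin{gathered}
r=\frac\delta4,\qquad T=\Big\lceil\frac{512}{\varepsilon^2}\Big\rceil+p,\qquad \Lambda=\ln\frac{4(h+p)^2N^2}\beta,\qquad K_q=8q\Lambda+16\sqrt{2T},\\
N_0=\Big\lceil\frac{4K_{h+p}}\varepsilon\Big\rceil,\qquad \bar t=\frac r{T+8p\Lambda},\qquad \bar N=N_0\log_2\frac{64\Delta}{\delta\varepsilon}+\frac{8\Delta}{\varepsilon\bar t}.
\end{gathered}\tag{3.4}$$
We take the least $N$ with $N>\bar N$. To see that it exists, put $Z=(h+p)\Delta/(\delta\varepsilon^3\beta)\ge1$. Then $\bar N=O(Z\Lambda)$ and $\Lambda\le\ln(4Z^3N^2)$, so the least such $N$ is $O(Z^2)$. Since $\bar N>2$ and $\bar N$ is nondecreasing in $N$, we have
$$\bar N<N\le\bar N+1,\qquad \Lambda=O(\ln(2Z)).\tag{3.5}$$

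The step lengths and the smoothing radius are
$$t_1=\min\Big\{\bar t,\frac r{N_0}\Big\},\qquad R_k=\sum_{l<k}t_l,\qquad t_k=\min\Big\{\bar t,\max\Big\{t_1,\frac{R_k}{N_0}\Big\}\Big\},\qquad\rho=\frac{\varepsilon t_1}{16}.\tag{3.6}$$
The sequence $t_k$ is nondecreasing, and $t_k=t_1$ for $k\le N_0+1$. Also $16\sqrt{2T}\le T$. Hence
$$T\bar t\le r,\qquad K_p\bar t\le r,\qquad R_{N_0+1}\le r,\qquad t_{b-1}\le R_b/N_0\quad\text{for }b>N_0.\tag{3.7}$$

### 3.3. A sampled aggregate-cut algorithm

The objectives form one *group*, of size $q=h$. If $p\ge1$, the constraints form a second group, of size $q=p$. Functions are distinguished by their indices.

**Sampled Aggregate-Cut Algorithm (SACA).**

**Step 0 (Initialization).** Set $k=1$. Give each member $\phi$ of a group of size $q$ the weight $w^1_\phi=1/q$.

**Step 1 (New cycle).** If $k\equiv1\pmod T$, set the center $\hat x=x^k$, put $G=0$ and $M=0$, and call every constraint at $\hat x$. The functions *monitored* during this cycle are all the objectives and those constraints whose reported value is at least $-3r-\bar\sigma$.

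**Step 2 (Direction and sampling).** Compute $d^k$ from (3.2). Independently draw $\xi^k$ uniform on $[0,1]$, $v^k$ uniform on $\mathbb B$, and one member of each group, where $\phi$ has probability
$$\pi^k_\phi=\frac{w^k_\phi}2+\frac1{2q}.$$
Set $z^k=x^k+\xi^kt_kd^k+\rho v^k$.

**Step 3 (Model and weight update).** Do the following for each group, with $\psi$ its drawn member. If $\psi$ is monitored, call it at $z^k$ and compute $\ell$ from (3.3) with $d=d^k$. Otherwise set $\ell=0$. If $\ell>0$, add the returned vector to $G$ and increase $M$ by one. Put $X^k_\psi=\ell/(2q\pi^k_\psi)$, and $X^k_\phi=0$ for the other members. Update the weights of the group by
$$w^{k+1}_\phi=\Big(1-\frac1N\Big)\frac{w^k_\phi(1+X^k_\phi)}{1+w^k_\psi X^k_\psi}+\frac1{Nq}.\tag{3.8}$$

**Step 4 (Stopping test).** If $M\ge1$ and $|G|\le\tau M$, stop. Return $x^k$ if $k>N_0$, and $x^1$ otherwise.

**Step 5 (Move and loop).** Set $x^{k+1}=x^k+t_kd^k$. Iteration $k$ is now *completed*. If $k=N$, report failure. Otherwise increase $k$ by one and go to Step 1.

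The weights in each group sum to one, and $X^k_\phi\in[0,1]$. The reported values of the objectives are never used.

## 4. Convergence analysis

We first show that either the stopping test certifies stationarity or the observed violations are small. We then show that small observed violations force every monitored function to decrease, including those that are rarely called. Throughout the analysis of SACA, (A1) and (A2) hold. We write $\ell_k$ for the sum of the at most two violations of iteration $k$.

**Lemma 4.1.** *(i) Almost surely, a returned point $x$ satisfies $0\in\partial_\delta H(x)+(\tau+\bar\theta)\mathbb B$.*

*(ii) If iterations $a,\dots,b-1$ are completed, then*
$$8\sum_{k=a}^{b-1}\ell_k\le\frac\varepsilon2(b-a)+16\sqrt{2T}.$$

*Proof.* (i) Each $z^k$ has a density given the past, so it almost surely avoids the null set in (A2). By (3.7) and $|d^k|\le1$, the center of the last cycle is within $r$ of $x$, and the trial points of that cycle are within $r+\rho\le\delta$ of $x$. This holds in both cases of Step 4. A constraint monitored in that cycle has $c_j(\hat x)\ge-3r-2\bar\sigma$, and therefore $c_j(x)\ge-\delta-2\bar\sigma$. Every accepted vector of the cycle thus lies in the convex set $\partial_\delta H(x)+\bar\theta\mathbb B$. So does their average $G/M$, whose norm is at most $\tau$.

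(ii) Let $\Phi(G)=\sqrt{|G|^2+2T}$. Its gradient is minus the direction (3.2), and its Hessian has norm at most $1/\sqrt{2T}$. Let $u^k$ be the total vector added to $G$ in iteration $k$. Since $|u^k|\le2$,
$$\Phi(G+u^k)\le\Phi(G)-\langle u^k,d^k\rangle+\frac2{\sqrt{2T}}.$$
Sum this over the completed iterations of one cycle, and let $G$ and $M$ be the values after the last of them. We get $\sum\langle u^k,d^k\rangle\le2\sqrt{2T}-|G|$. The stopping test was not met, so $|G|\ge\tau M$. Hence
$$2\sum\ell_k=\sum\langle u^k,d^k\rangle+\tau M\le2\sqrt{2T}.$$
The violations are nonnegative, and the given iterations meet at most $(b-a)/T+2$ cycles. Since $8\sqrt{2/T}\le\varepsilon/2$, the claim follows. □

**Lemma 4.2.** *The following holds with probability at least $1-\beta$. Whenever $a<b$, iterations $a,\dots,b-1$ are completed, and a function $\phi$ from a group of size $q$ is monitored in all of them,*
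$$\phi(x^b)-\phi(x^a)\le-\frac\varepsilon2(R_b-R_a)+K_qt_{b-1}+2\rho.\tag{4.1}$$

*Proof.* Fix $\phi$ and write $X_k=X^k_\phi$, with $X_k=0$ for iterations that are never started. Let $m_k$ be the conditional expectation of $X_k$ given everything before the draws of iteration $k$. Put
$$e_k=\frac{\phi_\rho(x^k+t_kd^k)-\phi_\rho(x^k)}{t_k}.$$
We use this lemma, and those after it, under the standing choice $\tau\ge\bar\theta+\varepsilon$, which is a hypothesis of all of them. If $\phi$ is monitored and drawn, its violation is then almost surely at least
$$\tfrac12\big(\langle\nabla\phi(z^k),d^k\rangle+\tau-\bar\theta\big)\ge\tfrac12\big(\langle\nabla\phi(z^k),d^k\rangle+\varepsilon\big),$$
whatever the oracle answers. The draw of $\phi$ has probability $\pi^k_\phi$ and is conditionally independent of $z^k$. By (2.2),
$$m_k\ge\frac{e_k+\varepsilon}{4q}\quad\text{whenever $\phi$ is monitored in iteration $k$.}\tag{4.2}$$

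For $X\in[0,1]$ we have $1/(1+X)\le1-X/2$. The conditional expectation of $1/(1+X_k)$ is therefore at most $e^{-m_k/2}$. For fixed $a$, the products $\prod_{k=a}^{b-1}e^{m_k/2}/(1+X_k)$ form a nonnegative supermartingale in $b$. Apply Ville's inequality and take a union bound over the $N$ values of $a$ and the $h+p$ functions. With probability at least $1-\beta$, for all $\phi$, $a$ and $b$,
$$\frac12\sum_{k=a}^{b-1}m_k\le\sum_{k=a}^{b-1}\ln(1+X_k)+\ln\frac{N(h+p)}\beta.\tag{4.3}$$

The sum on the right is controlled by the weights. Since $\pi^k_\psi\ge w^k_\psi/2$, we have $w^k_\psi X^k_\psi\le\ell_k/q$. Thus (3.8) gives
$$w^{k+1}_\phi\ge(1-1/N)\,w^k_\phi\,(1+X_k)\,e^{-\ell_k/q}.$$
Multiply these inequalities, and use $w^a_\phi\ge1/(Nq)$, $w^b_\phi\le1$ and $(1-1/N)^N\ge1/4$. This yields
$$\sum_{k=a}^{b-1}\ln(1+X_k)\le\frac1q\sum_{k=a}^{b-1}\ell_k+\ln(4Nq).\tag{4.4}$$

By (4.2)–(4.4), $\sum(e_k+\varepsilon)\le8\sum\ell_k+8q\Lambda$ on every interval of completed iterations in which $\phi$ is monitored. Lemma 4.1(ii) then gives
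$$E_s:=\sum_{k=s}^{b-1}\Big(e_k+\frac\varepsilon2\Big)\le K_q\qquad(a\le s<b).$$
Because $t_k$ is nondecreasing, summation by parts shows that
$$\sum_{k=a}^{b-1}t_k\Big(e_k+\frac\varepsilon2\Big)=t_aE_a+\sum_{s=a+1}^{b-1}(t_s-t_{s-1})E_s\le K_qt_{b-1}.$$
The left side equals $\phi_\rho(x^b)-\phi_\rho(x^a)+\frac\varepsilon2(R_b-R_a)$. Since $|\phi_\rho-\phi|\le\rho$, we obtain (4.1). □

Lemma 4.1 holds for every $\tau\in[\varepsilon,1]$, whereas Lemma 4.2 is asserted only for $\tau\ge\bar\theta+\varepsilon$.

**Lemma 4.3.** *Let $\tau\ge\bar\theta+\varepsilon$. On the event of Lemma 4.2, if $b>N_0$ and iterations $1,\dots,b-1$ are completed, then*
$$x^b\in S\qquad\text{and}\qquad f_i(x^b)\le f_i(x^1)-\frac\varepsilon8R_b\quad(i=1,\dots,h).$$

*Proof.* By (3.4) and (3.7), $K_qt_{b-1}\le\varepsilon R_b/4$ for both groups. Also $2\rho\le\varepsilon R_b/8$. So (4.1) with $a=1$ gives $\phi(x^b)\le\phi(x^1)-\varepsilon R_b/8$ for every function monitored throughout. This covers the objectives, and the constraints that were always monitored.

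For any other constraint $c_j$, let $a-1$ be the last iteration before $b$ in which it was not monitored. At the center of that iteration's cycle, $c_j<-3r$. The point $x^a$ is within $T\bar t\le r$ of that center, so $c_j(x^a)<-2r$. If $a=b$, we are done. Otherwise (4.1) and (3.7) give
$$c_j(x^b)<-2r+K_p\bar t+2\rho<0.\qquad\square$$

**Theorem 4.1.** *Assume (A1) and (A2). Let $\delta,\varepsilon>0$, $\beta\in(0,1)$, $\Delta\ge\delta\varepsilon$ and $\bar\theta+\varepsilon\le\tau\le1$. With probability at least $1-\beta$, SACA returns a $(\delta,\tau+\bar\theta)$-solution. In particular, the choice $\tau=\bar\theta+\varepsilon$ gives a $(\delta,2\bar\theta+\varepsilon)$-solution. Every run makes at most*
$$C\Big(\frac\Delta{\delta\varepsilon^3}+\frac{h+p}\varepsilon\,\mathcal L^2+\frac{p\Delta}{\delta\varepsilon}\,\mathcal L\Big),\qquad\mathcal L=\ln\frac{2(h+p)\Delta}{\delta\varepsilon^3\beta},\tag{4.5}$$
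*oracle calls, where $C$ is an absolute constant.*

*Proof.* Work on the event of Lemma 4.2, and let $b-1$ be the number of completed iterations. We claim that $b-1\le\bar N$. This is clear if $b\le N_0$. Otherwise Lemma 4.3 and (A1) give $R_b\le8\Delta/\varepsilon$. So at most $8\Delta/(\varepsilon\bar t)$ completed iterations have $t_k=\bar t$.

If some iteration has $t_k<\bar t$, then $t_1=r/N_0$ and $R_{N_0+1}=r$. Each such iteration with $k>N_0$ satisfies
$$R_{k+1}=(1+1/N_0)R_k\ge2^{1/N_0}R_k.$$
At most $N_0\log_2(32\Delta/(\delta\varepsilon))$ of these are completed. Adding the first $N_0$ iterations proves the claim.

Since $\bar N<N$, the algorithm stops in Step 4. The returned point is either $x^1$ or a point covered by Lemma 4.3, so it satisfies $H(x,x^1)\le0$. Lemma 4.1(i) gives the stationarity condition.

An iteration makes at most two calls in Step 3, and a cycle makes $p\le T$ calls in Step 1. Hence every run makes at most $3N+p$ calls. By (3.4),
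$$N_0=O\Big(\frac{(h+p)\Lambda}\varepsilon+\frac1{\varepsilon^2}\Big),\qquad\frac\Delta{\varepsilon\bar t}=O\Big(\frac\Delta{\delta\varepsilon^3}+\frac{p\Delta\Lambda}{\delta\varepsilon}\Big).$$
The factor $\log_2(64\Delta/(\delta\varepsilon))$ is both $O(\mathcal L)$ and $O(\Delta/(\delta\varepsilon))$. Use the first estimate on the first term of $N_0$ and the second estimate on the second term. With (3.5), this gives (4.5). □

**Corollary 4.1.** *Assume (A1), (A2) and $\bar\theta<1$. Take positive $\delta_\nu,\varepsilon_\nu\to0$ with $\bar\theta+\varepsilon_\nu\le1$ and $\delta_\nu\varepsilon_\nu\le\Delta$. Set $y^1=x^1$. Let $y^{\nu+1}$ be the output of SACA started at $y^\nu$, with parameters $\delta_\nu$, $\varepsilon_\nu$, $\tau=\bar\theta+\varepsilon_\nu$ and $2^{-\nu}\beta$. With probability at least $1-\beta$, all $y^\nu$ are defined and feasible, each sequence $f_i(y^\nu)$ is nonincreasing, and every accumulation point $\bar x$ satisfies*
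$$0\in\partial_0H(\bar x)+2\bar\theta\,\mathbb B.$$

*Proof.* After a successful run, (A1) holds at the new point with the same $\Delta$. So all runs succeed with probability at least $1-\beta$. Let $y^{\nu+1}\to\bar x$ along a subsequence, and fix $\zeta>0$. Far enough along it, every function that counts at $y^{\nu+1}$ for $\delta_\nu$ counts at $\bar x$ for $\delta=0$. Upper semicontinuity then gives $\partial_{\delta_\nu}H(y^{\nu+1})\subset\partial_0H(\bar x)+\zeta\mathbb B$. Let $\nu\to\infty$ and then $\zeta\to0$. □

**Corollary 4.2.** *Assume (A1), (A2), $0<\varepsilon\le1$ and $\Delta\ge\delta\varepsilon$.*

*(i) Suppose that $\bar\theta\le1-\varepsilon$ is known, $\bar\sigma$ is unknown, and the bound $\Delta$ in (A1) holds on $\{x:c_j(x)\le\bar\sigma\text{ for all }j\}$. Within the budget (4.5) one finds, with probability at least $1-\beta$, a point $x$ such that, for all $i$ and $j$,*
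$$f_i(x)\le f_i(x^1),\qquad c_j(x)\le\bar\sigma,\qquad0\in\partial_\delta H(x)+(2\bar\theta+\varepsilon)\mathbb B.$$

*(ii) Suppose that $\bar\sigma$ is known and $\bar\theta$ is unknown, and let $J=\lceil\log_2(2/\varepsilon)\rceil$. Within $O(J)$ times the budget (4.5), taken with $\beta/J$ in place of $\beta$, one finds with probability at least $1-\beta$ a point $x$ such that, for all $i$ and $j$,*
$$f_i(x)\le f_i(x^1)+4\bar\sigma,\qquad c_j(x)\le2\bar\sigma,\qquad0\in\partial_\delta H(x)+(2\bar\theta+2\varepsilon)\mathbb B.\tag{4.6}$$

*Proof.* (i) Apply Theorem 4.1 to the constraints $c_j-\bar\sigma$. The test in Step 1 now asks whether the reported value of $c_j$ is at least $-3r$. This does not involve $\bar\sigma$.

(ii) Bisect over the thresholds $\tau\in\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$. Declare $0$ rejected, and declare the largest threshold accepted with the point $x^1$. At an intermediate threshold, run SACA. Accept if it returns a point at which each reported objective value exceeds the reported value at $x^1$ by at most $2\bar\sigma$, and each reported constraint value is at most $\bar\sigma$. This test takes at most $2h+p$ calls, and the bound on the calls of SACA does not depend on $\tau$.

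After at most $J$ runs, some $\tau$ is accepted and $\tau-\varepsilon$ is rejected. By Theorem 4.1, with probability at least $1-\beta$ no tested threshold of at least $\bar\theta+\varepsilon$ is rejected. In that case $\tau<\bar\theta+2\varepsilon$. The acceptance test and Lemma 4.1(i) give (4.6). □

We next show that the dependence on $h$ and $p$ cannot be improved beyond logarithmic factors.

**Theorem 4.2.** *Let $0<\varepsilon\le1/700$, $\Delta\ge\delta>0$ and $\bar\sigma=\bar\theta=0$. Let a call return the exact value and the whole Clarke subdifferential of one function. Suppose that a randomized algorithm makes at most $Q$ calls and returns a $(\delta,\varepsilon)$-solution with probability at least $1/2$ on every instance of (2.1) satisfying (A1), in every dimension. Then*
$$Q\ge\frac1{40}\max\Big\{h\Big\lfloor\frac1{700\,\varepsilon}\Big\rfloor,\ p\Big\lfloor\frac\Delta{700\,\delta\varepsilon}\Big\rfloor\Big\}.$$

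*Proof.* Scaling the variables and the values by the same factor, we may assume $\delta=1$. We treat two cases together:

- *Objective case:* $q=h$ and $K=\lfloor1/(700\varepsilon)\rfloor$.
- *Constraint case:* $q=p\ge1$ and $K=\lfloor\Delta/(700\varepsilon)\rfloor$.

Suppose that $Q\le Kq/40$, and put $m=10K(Q+1)$. We confine the improving points to a tube around a hidden curve, and make each section of its wall visible through only one function.

*The instance.* Write $x=(s,y)\in\mathbb R\times(\mathbb R^m)^K$ and take $x^1=0$. For $k=1,\dots,K$, choose $a_k\in\{1,\dots,m\}$ and $i_k\in\{1,\dots,q\}$ independently and uniformly. The *windows* are $I_k=[100(k-1),100k]$ for $k<K$, and $I_K=[100(K-1),\infty)$. With $\mathbf e_a$ the coordinate vectors of $\mathbb R^m$, let $\gamma(s)$ have the $k$th block
$$\gamma_k(s)=\min\{50,(s-100(k-1)-25)_+\}\,\mathbf e_{a_k}.$$
At most one block moves at a time, so $\gamma$ is 1-Lipschitz. Define
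$$V(x)=|y-\gamma(s)|,\qquad W_k(x)=\big(\min\{V(x),20\}-4-\operatorname{dist}(s,I_k)\big)_+,$$
and let $P_i$ be the maximum of $0$ and those $W_k$ with $i_k=i$. The map $x\mapsto y-\gamma(s)$ is $\sqrt2$-Lipschitz, so each $P_i$ is $(1+\sqrt2)$-Lipschitz. With $F(x)=-7\varepsilon\min\{s,100K\}$, set
$$\begin{aligned}
&f_i=F+P_i/4,&&c_j\equiv-2&&\text{in the objective case},\\
&f_i=F,&&c_j=P_j/4-2&&\text{in the constraint case}.
\end{aligned}$$
All these functions are 1-Lipschitz, $x^1$ is feasible, $f_i(x^1)=0$, and $f_i\ge-700K\varepsilon\ge-\Delta$. Thus (A1) holds.

*Location of the solutions.* Let $H(x,x^1)\le0$. Then $s\ge0$, and $P_i(x)\le8$ for every $i$. In the objective case this uses $700K\varepsilon\le1$. Choosing $k$ with $s\in I_k$, we find $V(x)\le12$.

Suppose also that $s<100K-1$. Let $U$ be an open ball about $x$, of radius between $1$ and $1.05$, on which the first coordinate is less than $100K$. On $U$ the vector $y-\gamma(s)$ differs from its value at $x$ by less than $3/2$. In particular $V<20$ on $U$.

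If $V(x)\le2$, all $P_i$ vanish on $U$ and no constraint counts at $x$. Then $\partial_1H(x)=\{(-7\varepsilon,0)\}$.

If $V(x)>2$, put $u=(y-\gamma(s))/V(x)$ and $d=(1,-6u)$. At any point of $U$, the corresponding unit vector $u'$ satisfies $\langle u',u\rangle\ge\sqrt{1-(3/4)^2}>1/2$. So, almost everywhere on $U$, the derivative of $V-\operatorname{dist}(s,I_k)$ along $d$ is at most $-3+1+1=-1$. It follows that the derivative of $P_i$ along $d$ is almost everywhere at most $0$, and at most $-1$ where $P_i>0$. A constraint that counts at $x$ has $P_j(x)\ge4$, hence $P_j>0$ on $U$. Therefore $\langle g,d\rangle\le-7\varepsilon$ for all $g\in\partial_1H(x)$, and $|g|\ge7\varepsilon/\sqrt{37}>\varepsilon$.

In neither case is $x$ a $(1,\varepsilon)$-solution. Every solution thus has
$$s\ge100K-1,\qquad V(x)\le12.\tag{4.7}$$

*A simulated oracle.* Fix the random seed of the algorithm. A call at $(s,y)$ to the function containing $P_i$ *tests* the windows $k$ with $\operatorname{dist}(s,I_k)\le20$. There are at most two of them, and every other $W_k$ vanishes near the point. The call *hits* a tested window $k$ if $i=i_k$. Calls to the other group carry no hidden information and are answered exactly.

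If the call hits no window, then $P_i=0$ near the point, and we answer accordingly. Suppose that it hits a window. Say that block $l$ has *started* if $s\ge100(l-1)+25$. If every started block belongs to a window that has been hit, now or earlier, we answer exactly. This uses $a_l$ only for windows that have been hit. Otherwise we answer as if $\min\{V,20\}$ were identically $20$ near the point.

The *guess* of a point for block $l$ is the position of the largest entry of $y_l$, with ties broken by least index. Call the simulated run *lucky* if, for some $l$, a query point or the output, chosen before window $l$ has been hit, guesses $a_l$. Up to its first hit of window $l$, the simulated run does not depend on $a_l$. Hence
$$\mathbb P(\text{lucky})\le K(Q+1)/m=1/10.$$

If the run is not lucky, all simulated answers are correct. Indeed, consider a call that hits a window while some started block $l$ remains unhit. If $s\le100(l-1)+75$, then $l$ is the only tested window, which is impossible. So $\gamma_l(s)=50\mathbf e_{a_l}$. If $V\le20$ at the query point, then entry $a_l$ of $y_l$ is at least $30$ and the other entries are at most $20$, so the run is lucky. Therefore $V>20$ near the point, as simulated. By the same comparison of entries and (4.7), a run that is not lucky returns a solution only if it has hit all $K$ windows.

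*Counting the hits.* Fix $k$ and all the hidden data except $i_k$. Up to the first hit of window $k$, the simulated run agrees with the run in which every test of that window fails. The latter does not depend on $i_k$. So the probability of hitting window $k$ within its first $\lfloor q/10\rfloor$ tests is at most $1/10$.

There are at most $2Q\le Kq/20$ tests in all. Hence at least $K/2$ windows receive at most $q/10$ tests. By Markov's inequality, all windows are hit with probability at most $(K/10)/(K/2)=1/5$.

Averaged over the instance and the seed, the probability of success is at most $1/10+1/5<1/2$. This contradiction proves both bounds. □

The next proposition concerns the errors. For one objective, [3] obtains the radius $\bar\theta$ in the limit under bounded convexification parameters, but it does not guarantee that the true objective value has not increased. With that requirement, the factor $2$ is needed.

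**Proposition 4.1.** *Let $n=h=1$, $p=0$ and $\Delta=2\delta$.*

*(i) Let $0<\bar\theta\le1/2$, $\bar\sigma\ge4\delta\bar\theta$ and $0\le\kappa<2\bar\theta$. No algorithm returns a $(\delta,\kappa)$-solution with probability greater than $1/2$ on all instances satisfying (A1) and (A2).*

*(ii) Let $\varepsilon<1/4$. No algorithm that knows neither error bound achieves (4.6) with probability greater than $1/2$ on all such instances.*

*Proof.* Put $x^1=0$ and $\chi(x)=\max\{-2\delta,\min\{x,2\delta\}\}$.

(i) Choose $a$ with $\kappa<2a<2\bar\theta$. The oracle that reports the value $0$ and the slope $-a\chi'$ is valid for both $-2a\chi$ and $(\bar\theta-a)\chi$. A solution for the first function has $x\ge\delta$, and a solution for the second has $x\le0$.

(ii) Report the values of $|\chi|/2$ and the slopes of $-\chi/2$. This oracle is valid for $|\chi|/2$ with $(\bar\sigma,\bar\theta)=(0,1)$, and then (4.6) forces $x=0$. It is also valid for $-\chi/2$ with $(\bar\sigma,\bar\theta)=(2\delta,0)$, and then (4.6) excludes $x=0$. □

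**Remark.** Theorem 4.1 needs the Lipschitz bound only on the open $\delta$-neighborhood $U$ of $\Omega=\{x:H(x,x^1)\le0\}$. To see this, extend the functions from $U$ to 1-Lipschitz functions on $\mathbb R^n$, answer exactly outside $U$, and apply Lemma 4.3 to the extensions. The points $x^b$ with $b\le N_0+1$ lie within $r$ of $x^1$. By induction, each $x^b$ with $b>N_0$ lies in $U$, and hence in $\Omega$. So all calls are made in $U$, and $\Delta$ is used only at points of $\Omega$. After scaling, the theorem therefore covers locally Lipschitz data whenever $\Omega$ is bounded.

## 5. Conclusions

For Lipschitz multiobjective problems with the oracle (A2) and known error bounds, the limiting stationarity condition of [1] has a finite counterpart. A randomized method reaches it with true feasibility and no loss in any objective, using a constant number of calls per trial point on average. The improvement function approach of [11], combined with [7, 8], multiplies the single-function cost by the number of functions. Here, for $\Delta\ge\delta$, each objective adds $\tilde O(1/\varepsilon)$ calls and each constraint adds $\tilde O(\Delta/(\delta\varepsilon))$ calls. For small $\varepsilon$ and high dimension, both amounts are necessary up to logarithmic factors, already for exact data. We have not determined which of the logarithmic factors in (4.5) are needed.
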